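\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Privacy-Preserving Teachers with Exact Guarantees:\\ The Dirichlet Mechanism under Euclidean Adjacency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A teacher in kickstarted reinforcement learning can protect its demonstrations by passing its Lipschitz policy through the Dirichlet mechanism. Adjacent observations then yield policies that are close in Euclidean norm but may differ in every entry, and the known guarantees for this setting are only upper bounds. We determine the smallest valid $\delta$, for any number $m$ of actions and every $\epsilon$ above an explicit threshold, provided that the policy sensitivity is less than the height of the policy simplex. The worst case raises one action probability, lowers $m-2$ others equally, and lowers the last by a smaller amount. We then obtain the exact R\'enyi privacy at every order $\lambda\ge2$. Three further results follow: (i) for $m\ge3$, $\epsilon\le1$ and $\delta\le10^{-4}\epsilon$, our criterion is necessary and sufficient with no threshold to check, (ii) the constant $3/2$ in the threshold is optimal, and (iii) lowering the concentration parameter cannot drive the cost of a demonstration to zero.
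\end{abstract}

\section{Introduction}
A trained agent can speed up the training of a new one by showing it which actions it would take, but these demonstrations may leak sensitive information. Gohari, Chen, Wu, Hale and Topcu \cite{source} proposed to replace each demonstration with a Dirichlet sample centered at the teacher's policy. Their Theorem 1 states that this mechanism is $(\epsilon,\delta)$-differentially private whenever the policy is a Lipschitz function of the observation.

We consider the problem of finding the best possible form of that theorem. Its $\epsilon$ grows with the number of actions and does not vanish as the adjacency radius tends to zero. The strongest guarantee we know of for Euclidean sensitivity is the R\'enyi bound of Ponnoprat \cite{ponnoprat}, which removes both defects but is still not tight. An exact answer requires the worst pair of policies. Under Euclidean adjacency, that pair cannot be found among those that exchange probability between two actions.

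In the first contribution, we identify the worst pair up to one scalar parameter. Above an explicit threshold on $\epsilon$, the optimal $\delta$ is the maximum over this parameter of a single integral. The worst pair differs in all of its entries, so the answer depends on the number $m$ of actions. We also give closed-form upper and lower bounds that differ only by a factor $\sqrt{1-1/m}$ in the sensitivity.

In the second contribution, we turn to the teacher's privacy budget. The same pairs give the exact R\'enyi privacy at every order $\lambda\ge2$, and hence the exact R\'enyi cost of repeated demonstrations. At all orders where the cost is finite, we obtain a closed-form bound strictly below that of \cite{ponnoprat}.

In an example with six actions and $\delta=10^{-5}$, the guarantee of \cite{source} is $\epsilon\approx23$ and that of \cite{ponnoprat} is $\epsilon\approx1.56$. Our results place the optimal $\epsilon$ between $0.778$ and $0.862$.

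\section{Preliminaries}
This section fixes the notation and expresses the optimal guarantee as a maximization problem.

\subsection{Notation}
For $m\ge2$ and $0<\eta<1/m$, let $\Delta_{m,\eta}$ be the set of probability vectors in $\mathbb R^m$ whose entries are all at least $\eta$. We write $e_i$ for the $i$th basis vector, $x_+=\max\{x,0\}$, and $\psi'(a)=\sum_{j\ge0}(a+j)^{-2}$. The Dirichlet law with parameter vector $\alpha$ is $\mathcal D_\alpha$, and the gamma law with shape $a$ and scale one is $\mathcal G_a$. The variables $E,E',E_1,E_2,\dots$ are independent standard exponentials. Sums over $j$ run over all integers $j\ge0$.

\subsection{Problem Statement}
A teacher is a function $f:\mathbb R^d\to\Delta_{m,\eta}$ that is $L$-Lipschitz for the Euclidean norms. Given an observation $X$, the mechanism $M=\mathrm{Dir}_k\circ f$ releases a sample from $\mathcal D_{kf(X)}$. Observations $X$ and $X'$ are adjacent if $\|X-X'\|_2\le b$. For $k,L,b>0$, we set
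\begin{equation}
a=k\eta,\quad c_j=a+j,\quad r=kLb,\quad r_m=r\sqrt{1-1/m},\quad \theta=\frac ra=\frac{Lb}{\eta},\quad \mu=r\sqrt{\psi'(a)}.
\end{equation}
Note that $\theta^2\le\mu^2\le(1+a)\theta^2$. The guarantee proved in \cite{source} is
\begin{equation}\label{eq:source}
\epsilon=\sqrt m\,r\log(1/\tau)+(m-1)\log\Gamma(a)+\log\Gamma(k-(m-1)a)-m\log\Gamma(k/m),
\end{equation}
with $\delta$ the probability that $\mathrm{Dir}_k$, run at a vertex of $\Delta_{m,\eta}$, returns an entry below $\tau$. We seek the best guarantee under the same hypotheses.

\subsection{Differential Privacy}
\begin{definition}[\textsc{privacy loss}]
For equivalent laws $P$ and $Q$, the privacy loss is $Z=\log\frac{\mathrm dP}{\mathrm dQ}(Y)$ with $Y\sim P$. For $\epsilon\ge0$ and $\lambda>1$, let
\[
H_\epsilon(P\|Q)=\sup_S\{P(S)-e^\epsilon Q(S)\}=\E(1-e^{\epsilon-Z})_+,\qquad
D_\lambda(P\|Q)=\frac{\log\E e^{(\lambda-1)Z}}{\lambda-1}.
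\]
\end{definition}
A mechanism is $(\epsilon,\delta)$-differentially private exactly when $H_\epsilon\le\delta$ for the output laws of all ordered pairs of adjacent inputs \cite{balle}. R\'enyi differential privacy bounds $D_\lambda$ instead \cite{mironov}.

\begin{definition}[\textsc{optimal guarantees}]
Let $\mathcal Q$ be the set of pairs $(\alpha,\beta)$ of vectors of any common length, with entries at least $a$, whose difference $t=\beta-\alpha$ satisfies $\|t\|_2\le r$. Let $\mathcal P\subset\mathcal Q$ consist of the pairs of length $m$ with $\sum_i\alpha_i=\sum_i\beta_i=k$. Define
\[
\delta^\star(\epsilon)=\sup_{\mathcal P}H_\epsilon(\mathcal D_\alpha\|\mathcal D_\beta),\qquad
R^\star(\lambda)=\sup_{\mathcal P}D_\lambda(\mathcal D_\alpha\|\mathcal D_\beta).
\]
\end{definition}
Adjacent observations give a pair $(kf(X),kf(X'))\in\mathcal P$. Conversely, each pair in $\mathcal P$ arises from the $L$-Lipschitz teacher $f(X)=(\alpha+\min\{1,(X_1/b)_+\}\,t)/k$. Therefore, \emph{$M$ is $(\epsilon,\delta)$-differentially private for every teacher if and only if $\delta\ge\delta^\star(\epsilon)$}. On $\mathcal P$ we have $\sum_it_i=0$, so $|t_i|\le r_m$ by the Cauchy--Schwarz inequality.

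\section{Worst-Case Teachers}
In this section, we compute $\delta^\star$. The exact formula assumes that $Lb$ is less than the height of the simplex $\Delta_{m,\eta}$, that is,
\begin{equation}\label{eq:height}
Lb\sqrt{1-1/m}<1-m\eta,\qquad\text{or equivalently}\qquad r_m<k-ma.
\end{equation}
The candidates for the worst pair are indexed by $\sigma\in(0,1]$. With
\[
u=\frac{r}{\sqrt{(m-2+\sigma)^2+m-2+\sigma^2}},\qquad x=(m-2+\sigma)u,\qquad z=k-(m-1)a-x,
\]
they are
\begin{equation}\label{eq:family}
\alpha^\sigma=(a,\ a+u,\dots,a+u,\ z+\sigma u),\qquad \beta^\sigma=(a+x,\ a,\dots,a,\ z).
\end{equation}
Under \eqref{eq:height} these pairs lie in $\mathcal P$, and $\sigma=1$ gives $x=r_m$. We write $\delta_\sigma(\epsilon)=H_\epsilon(\mathcal D_{\alpha^\sigma}\|\mathcal D_{\beta^\sigma})$. Our closed-form bounds use the function
\begin{equation}\label{eq:gamma}
\delta_\Gamma(\epsilon;x)=H_\epsilon(\mathcal G_a\|\mathcal G_{a+x})
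=\int_0^\zeta\frac{z^{a-1}e^{-z}}{\Gamma(a)}\Big(1-\frac{z^x}{\zeta^x}\Big)\dd z,\qquad
\zeta=\Big(\frac{\Gamma(a+x)}{e^\epsilon\Gamma(a)}\Big)^{1/x},
\end{equation}
defined for all $x>0$. The threshold is
\begin{equation}\label{eq:threshold}
\epsilon_0=\frac32\mu^2+\sqrt5\,\theta+2\min\Big\{\mu^2,\frac{\theta^2}{(1-\theta)_+}\Big\},
\end{equation}
where the fraction is infinite if $\theta\ge1$. It does not depend on $m$.

We compare pairs by expanding the privacy loss in exponential variables. For a nonzero sequence $w\in\ell^2$ of \emph{weights} $w_n>-1$, let
\[
y(x)=x-\log(1+x),\qquad Z_w=\sum_n w_n(E_n-1)+\sum_n y(w_n),\qquad F(w)=\E(1-e^{\epsilon-Z_w})_+.
\]
If infinitely many weights are nonzero, the characteristic function of $Z_w$ decays faster than any power. Hence $Z_w+xE$ has a smooth density $g_x$ for each $x\in\mathbb R$. This density is log-concave, because convolutions and weak limits preserve log-concavity. We put $G(x)=g_x(\epsilon)$, leaving the dependence on $w$ implicit. The next three lemmas are proved in the Appendix.

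\begin{lemma}\label{lem:rep}
\emph{(a)} To a pair in $\mathcal Q$ with $t\ne0$, assign the weights $w_{ij}=t_i/(\alpha_i+j)$. Then $Z_w$ has the law of the privacy loss of $(\bigotimes_i\mathcal G_{\alpha_i},\bigotimes_i\mathcal G_{\beta_i})$, and also that of $(\mathcal D_\alpha,\mathcal D_\beta)$ if the pair is in $\mathcal P$. Moreover, $G>0$ and $y(w_{ij})\le t_i^2/(2c_j^2)$.

\emph{(b)} The function $F$ is continuously differentiable for the $\ell^2$ norm. If infinitely many weights are nonzero, then
\begin{equation}\label{eq:derivative}
\frac{\partial F}{\partial w_n}=y'(w_n)G(w_n)=\frac{w_n}{1+w_n}G(w_n).
\end{equation}
In particular, moving weights toward zero never increases $F$.
\end{lemma}

We also regard $F$ as a function of $(\alpha,\beta)$. By the chain rule,
\begin{equation}\label{eq:KJ}
\frac{\partial F}{\partial\beta_i}=t_iK_i,\quad \frac{\partial F}{\partial\alpha_i}=-t_iJ_i,\qquad
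K_i=\sum_j\frac{G(w_{ij})}{(\alpha_i+j)(\beta_i+j)},\quad J_i=\sum_j\frac{G(w_{ij})}{(\alpha_i+j)^2}.
\end{equation}
Thus $K_i$ measures the gain in $F$ per unit of $t_i^2$. The central estimate says that this gain is greatest at the entry that already rises most.

\begin{lemma}\label{lem:key}
Let $\epsilon\ge\epsilon_0$, and take a pair in $\mathcal Q$ with $t_1=\max_it_i>0$ and $\alpha_1=a$. Put $W=t_1/a$ and $v=\max_i(-t_i)_+/a$. Then $G$ is nondecreasing on $[-v,W]$. Moreover, $K_i\le K_1$ for all $i$, with strict inequality if $t_i<t_1$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Let $\epsilon\ge\epsilon_0$, and take a pair in $\mathcal P$ with $t_1=\max_it_i>0$. There is a pair in $\mathcal P$ with the same $t$, with $\alpha_1=a$, and with a value of $F$ at least as large.
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Let $\epsilon\ge\epsilon_0$. For every $L$-Lipschitz $f:\mathbb R^d\to\Delta_{m,\eta}$, the mechanism $\mathrm{Dir}_k\circ f$ is $(\epsilon,\delta_\Gamma(\epsilon;r))$-differentially private. Under \eqref{eq:height}, the smallest $\delta$ valid for all such $f$ is
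\begin{equation}\label{eq:main}
\delta^\star(\epsilon)=\max_{0<\sigma\le1}\delta_\sigma(\epsilon),
\end{equation}
every maximizing pair in $\mathcal P$ differs in all $m$ entries, and
\begin{equation}\label{eq:sandwich}
\delta_\Gamma\big(\epsilon;r\sqrt{1-1/m}\big)\le\delta^\star(\epsilon)\le\delta_\Gamma(\epsilon;r).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a maximizer.} The divergence is continuous on the compact set $\mathcal P$ and positive when $t\ne0$. Hence the maximum is attained, and only at pairs with $t\neq0$. Take any maximizer and relabel its entries so that $t_1=\max_it_i>0$. By Lemma~\ref{lem:transfer}, we may assume that $\alpha_1=a$ without changing $t$.

\emph{Step 2: the closed-form bounds.} Take any pair as in Lemma~\ref{lem:key}, and keep $\alpha$ fixed. For $\xi\in[0,1]$, set $t_i(\xi)=\xi t_i$ for $i\ge2$, and choose $t_1(\xi)>0$ so that $\|t(\xi)\|_2=\|t\|_2$. Lemma~\ref{lem:key} applies along this path, so
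\[
\frac{\mathrm dF}{\mathrm d\xi}=\xi\sum_{i\ge2}t_i^2(K_i-K_1)\le0.
\]
Comparing $\xi=1$ with $\xi=0$ gives
\begin{equation}\label{eq:step2}
F(\alpha,\beta)\le\delta_\Gamma(\epsilon;\|t\|_2)\le\delta_\Gamma(\epsilon;r).
\end{equation}
This proves the first claim. Assume \eqref{eq:height} from now on. In the pair \eqref{eq:family} with $\sigma=1$, setting all weights with $i\ge2$ to zero gives $\delta_1(\epsilon)\ge\delta_\Gamma(\epsilon;r_m)$ for every $\epsilon\geq0$. This proves \eqref{eq:sandwich}.

\emph{Step 3: only one entry rises.} Suppose that the maximizer has $t_2>0$. Keep $\alpha$ fixed and let
\[
t(\xi)=\rho(\xi)\big(t+\xi(e_1-e_2)\big),\qquad \rho(\xi)=\frac{\|t\|_2}{\|t+\xi(e_1-e_2)\|_2}\le1.
\]
For small $\xi>0$, the pair stays in $\mathcal P$, its first difference is the largest, and $t_1(\xi)>t_2(\xi)>0$. With all quantities evaluated at $\xi$, Lemma~\ref{lem:key} gives
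\[
\frac1\rho\frac{\mathrm dF}{\mathrm d\xi}
=t_1K_1-t_2K_2-\frac{t_1-t_2}{\|t\|_2^2}\sum_it_i^2K_i
\ge\frac{t_1-t_2}{\|t\|_2^2}\sum_it_i^2(K_1-K_i)>0.
\]
The last inequality is strict because some $t_i$ is negative. This contradicts maximality, so $t_i\le0$ for all $i\ge2$.

\emph{Step 4: every other entry falls.} The constraints defining $\mathcal P$ are affine, except for the convex constraint $\|t\|_2^2\le r^2$, which is strict at $\alpha=\beta$. The Karush--Kuhn--Tucker conditions therefore hold. There are $A\ge0$ and $B,B'\in\mathbb R$, with $A=0$ unless $\|t\|_2=r$, such that
\begin{align}
t_iK_i&\le At_i+B, &&\text{with equality if }\beta_i>a,\label{eq:kkt1}\\
t_iJ_i&\ge At_i+B', &&\text{with equality if }\alpha_i>a.\label{eq:kkt2}
\end{align}
Choose $l$ with $t_l<0$. Then $A+B/t_l\le K_l<K_1=A+B/t_1$, so $B>0$.

Call an index $i\ge2$ \emph{slack} if $\beta_i>a$. A slack index exists, because $t_1\le r_m<k-ma$. At a slack index, $t_i=0$ would give $B=0$ in \eqref{eq:kkt1}. Hence $\alpha_i>\beta_i>a$, both conditions are equalities, and $K_i>J_i$. Writing $u_i=-t_i$, we obtain
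\begin{equation}\label{eq:slack}
u_i(K_i-J_i)=B'-B>0\qquad\text{for every slack }i.
\end{equation}
Thus $B'>0$, and \eqref{eq:kkt2} rules out $t_i=0$ at every index. For all $i\ge2$ we now have $u_i>0$ and $\alpha_i>a$, so
\begin{equation}\label{eq:negative}
J_i+B'/u_i=A.
\end{equation}
In particular, $A>0$ and $\|t\|_2=r$.

\emph{Step 5: exactly one index is slack.} Let $v$ be as in Lemma~\ref{lem:key}. For $0<u\le av$ and $z\ge a$, put $\nu_j=u/(z+u+j)$ and
\[
J(u,z)=\sum_j\frac{G(-\nu_j)}{(z+u+j)^2}=\frac1{u^2}\sum_j\nu_j^2G(-\nu_j),\qquad
N(u,z)=\sum_j\frac{\nu_j^2G(-\nu_j)}{z+j}.
\]
Then $J_i=J(u_i,\beta_i)$ and $u_i(K_i-J_i)=N(u_i,\beta_i)$. The function
\begin{equation}\label{eq:nuG}
\nu\mapsto\nu G(-\nu)=\int_0^\infty e^{-x/\nu}g_0(\epsilon+x)\dd x
\end{equation}
is increasing. So $N$ is strictly increasing in $u$, and both $N$ and $J$ are strictly decreasing in $z$. Since $G$ is nondecreasing on $[-v,0]$, $J$ is also strictly decreasing in $u$.

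It follows that $J(u,z)+B'/u$ is strictly decreasing in each variable. By \eqref{eq:negative}, for $i,l\ge2$,
\begin{equation}\label{eq:order}
\beta_i=\beta_l\ \Longrightarrow\ u_i=u_l,\qquad\qquad \beta_i>\beta_l\ \Longrightarrow\ u_i<u_l.
\end{equation}
Suppose that two distinct indices $i$ and $l$ are slack. If $\beta_i>\beta_l$, then $N(u_i,\beta_i)<N(u_l,\beta_l)$, contrary to \eqref{eq:slack}. If $\beta_i=\beta_l$, add $\xi(e_i-e_l)$ to both $\alpha$ and $\beta$. For small $\xi>0$ the pair stays in $\mathcal P$, and
\[
\frac{\mathrm dF}{\mathrm d\xi}=N(u_i,\beta_i-\xi)-N(u_i,\beta_i+\xi)>0,
\]
where $N$ is formed from the function $G$ of the perturbed pair. This contradicts maximality.

Label the unique slack index $m$. Then $\beta_2=\dots=\beta_{m-1}=a$. For $m\ge3$, \eqref{eq:order} gives $u_2=\dots=u_{m-1}>u_m>0$. Since $\alpha_1=a$ and $\|t\|_2=r$, the maximizer is \eqref{eq:family} with $\sigma=u_m/u_2$. For $m=2$, it is \eqref{eq:family} with any $\sigma$.
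\end{proof}

\noindent\textbf{Remark.} Evaluating \eqref{eq:main} needs no integration over the simplex. The privacy loss of \eqref{eq:family} has moment generating function
\begin{equation}\label{eq:mgf}
\Phi_\sigma(s)=\prod_{i=1}^m\frac{\Gamma(\alpha_i-st_i)\,\Gamma(\beta_i)^s}{\Gamma(\alpha_i)^{1+s}},\qquad(\alpha,\beta)=(\alpha^\sigma,\beta^\sigma),
\end{equation}
which has at most three distinct factors. Since $\int_{\mathbb R}e^{s\epsilon}(1-e^{\epsilon-z})_+\dd\epsilon=e^{sz}/(s(1+s))$ for $\operatorname{Re}s>0$, Fourier inversion gives
\[
\delta_\sigma(\epsilon)=\frac1{2\pi\mathrm i}\int_{c-\mathrm i\infty}^{c+\mathrm i\infty}\frac{\Phi_\sigma(s)e^{-s\epsilon}}{s(1+s)}\dd s,\qquad 0<c<a/r_m.
\]

\noindent\textbf{Remark.} For $m\ge3$, pairs that differ in two entries underestimate $\delta^\star$ by a factor exponential in $\epsilon$. Their weights are at most $\theta/\sqrt2$, so Chernoff's bound gives $H_\epsilon=O(e^{-s\epsilon})$ for each $s<\sqrt2/\theta$. In contrast, keeping only the largest weight in Lemma~\ref{lem:rep} gives
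\begin{equation}\label{eq:floor}
\delta_\Gamma(\epsilon;x)\ge\frac{\vartheta}{1+\vartheta}(1+\vartheta)^{-1/\vartheta}e^{-\epsilon/\vartheta},\qquad\vartheta=x/a,
\end{equation}
and $x=r_m$ has $\vartheta>\theta/\sqrt2$.

\medskip
When $\delta$ is small, the threshold need not be checked at all.

\begin{corollary}\label{cor:iff}
For each $\epsilon>0$ there is a number $\bar\delta(\epsilon)>0$, depending on $\epsilon$ alone, with the following property. If $m\ge3$, \eqref{eq:height} holds and $\delta\le\bar\delta(\epsilon)$, then $\mathrm{Dir}_k\circ f$ is $(\epsilon,\delta)$-differentially private for every teacher $f$ if and only if $\sup_\sigma\delta_\sigma(\epsilon)\le\delta$. For $\epsilon\le1$, one may take $\bar\delta(\epsilon)=10^{-4}\epsilon$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to show that $\epsilon<\epsilon_0$ implies $\delta_1(\epsilon)>\bar\delta(\epsilon)$, for then both conditions fail. We have $\delta_1(\epsilon)\ge\delta_\Gamma(\epsilon;x)$ with $x=r\sqrt{2/3}$. At fixed $a$, this lower bound and $\epsilon_0$ both increase continuously with $r$. We may therefore decrease $r$ until $\epsilon_0=\epsilon$.

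Apply \eqref{eq:step2} to the pair of length $n$ with all $\alpha_i=a$ and all $t_i=x/\sqrt n$, and let $n\to\infty$. With $U$ standard normal and $\nu=\mu\sqrt{2/3}$, the central limit theorem gives
\begin{equation}\label{eq:gauss}
\delta_\Gamma(\epsilon;x)\ge\E(1-e^{\epsilon-\nu^2/2-\nu U})_+\ge\E(1-e^{\epsilon-\nu U})_+.
\end{equation}
The right side increases with $\nu$. Since $\epsilon=\epsilon_0\le\frac72\mu^2+\sqrt5\mu$, it is bounded below by a positive function of $\epsilon$ alone.

Now let $\epsilon\le1$. If $\theta\ge\epsilon/4$, then $x/a\ge\epsilon/5$, and the right side of \eqref{eq:floor} is at least $e^{-6}\epsilon/6>10^{-4}\epsilon$. Otherwise \eqref{eq:threshold} gives $\frac32\mu^2\ge\epsilon-\sqrt5\epsilon/4-\epsilon^2/6\ge\epsilon/4$, so $\nu\ge\epsilon/3$. By $1-e^{-z}\ge z-z^2/2$, the right side of \eqref{eq:gauss} is then at least
\[
\frac\epsilon3\,\E(U-3)_+-\frac{\epsilon^2}{18}\,\E(U-3)_+^2\ge\Big(\frac{3.8}{3}-\frac{2.1}{18}\Big)10^{-4}\epsilon>10^{-4}\epsilon.\qedhere
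\]
\end{proof}

Theorem~\ref{thm:main} itself does need a threshold. If $a\to\infty$ with $\mu$ fixed, then $\theta\le\mu/\sqrt a\to0$ and $\epsilon_0\to\frac32\mu^2$. The next result, proved in the Appendix, shows that this limit cannot be lowered.

\begin{proposition}\label{prop:sharp}
Fix $\mu>0$ and $0\le\epsilon<\frac32\mu^2$, and let $r=\mu/\sqrt{\psi'(a)}$. For every sufficiently large $a$, all sufficiently large $m$ and all $k\ge ma+2r$, the value $\delta^\star(\epsilon)$ exceeds both $\delta_\Gamma(\epsilon;r)$ and $\sup_\sigma\delta_\sigma(\epsilon)$.
\end{proposition}

\section{Exact Privacy Budgets}
A teacher answers many queries, so in this section we compute the R\'enyi guarantee, which adds up under composition. Let $s=\lambda-1$. In our notation, the estimate behind the guarantee of \cite{ponnoprat} is
\begin{equation}\label{eq:ponnoprat}
R^\star(\lambda)\le\tfrac12\lambda r^2\psi'(a-sr_m)\qquad\text{for }sr_m<a.
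\end{equation}
For $0<x<a/s$, define
\[
R_\Gamma(x)=D_\lambda(\mathcal G_a\|\mathcal G_{a+x})=\frac1s\log\frac{\Gamma(a-sx)}{\Gamma(a)}+\log\frac{\Gamma(a+x)}{\Gamma(a)}.
\]

\begin{theorem}\label{thm:renyi}
Assume \eqref{eq:height} and let $\lambda>1$. If $sr_m\ge a$, then $R^\star(\lambda)=\infty$. Otherwise,
\begin{equation}\label{eq:renyi}
R_\Gamma(r_m)\le R^\star(\lambda)\le\max\Big\{\frac{\lambda\mu^2}2,\ \frac m{m-1}R_\Gamma(r_m)\Big\}<\tfrac12\lambda r^2\psi'(a-sr_m).
\end{equation}
If, in addition, $\lambda\ge2$, then the second term in the maximum is the larger one, and
\[
R^\star(\lambda)=\max_{0<\sigma\le1}\ \frac1s\log\Phi_\sigma(s).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rep}(a), the divergence of a pair is infinite if some weight is at least $1/s$. Otherwise it equals
\[
\widetilde F(w)=-\sum_n\Big(\log(1+w_n)+\frac1s\log(1-sw_n)\Big).
\]
This function satisfies \eqref{eq:derivative} with $G$ replaced by $\widetilde G(x)=\lambda/(1-sx)$. The pair with $\sigma=1$ now gives the infinite case and the lower bound.

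The contribution of entry $i$ to $\widetilde F$ is
\[
\lambda t_i^2\int_0^1\sum_j\frac{\xi\dd\xi}{(\alpha_i+j+\xi t_i)(\alpha_i+j-s\xi t_i)}.
\]
If $t_i\le0$, both factors of the denominator are at least $c_j$, so the contribution is at most $\lambda t_i^2\psi'(a)/2$. If $t_i>0$, it is at most its value at $\alpha_i=a$, which is $R_\Gamma(t_i)$. The same integral shows that $R_\Gamma(x)/x^2$ is convex, tends to $\lambda\psi'(a)/2$ as $x\downarrow0$, is less than $\lambda\psi'(a-sx)/2$, and is increasing if $s\ge1$. Bounding it on $[0,r_m]$ by the larger endpoint value and summing over $i$ proves \eqref{eq:renyi} and the claim about the maximum.

Let $s\ge1$. Steps 1, 3, 4 and 5 of Theorem~\ref{thm:main}, together with the proofs of Lemmas~\ref{lem:key} and~\ref{lem:transfer}, involve no weight above $r_m/a<1/s$. Besides the symmetry and differentiability of $F$, they use only three facts: formula \eqref{eq:derivative} with $G>0$, that $(1-\kappa x)G(x)$ is nondecreasing for certain $\kappa\in[0,1)$, and that $\nu G(-\nu)$ is increasing. All three hold for $\widetilde G$, the second because $\kappa<s$. Hence $\widetilde F$ also attains its maximum over $\mathcal P$ on the family \eqref{eq:family}.
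\end{proof}

\noindent\textbf{Remark.} R\'enyi guarantees of a fixed order add under adaptive composition \cite{mironov}. Thus $T$ demonstrations, each at an observation that may change by $b$, cost at most $TR^\star(\lambda)$, and repeating a worst pair attains this value. The teachers in \cite{source} manage their budget by shrinking $k$ geometrically. However, the pair with $\sigma=1$ has the weight $r_m/a=(Lb/\eta)\sqrt{1-1/m}$ for every $k>0$. Keeping only this weight bounds $\delta^\star(\epsilon)$ and $R^\star(\lambda)$ below by positive numbers independent of $k$. No schedule of positive values of $k$ therefore makes the worst-case costs summable, and a teacher with a finite R\'enyi budget must eventually stop using its policy.

\section{Numerical Results}
In this section, we compare the guarantees for $m=6$, $k=20$, $\eta=0.05$, $Lb=0.005$ and $\delta=10^{-5}$. Here $a=1$, $r=\theta=0.1$ and $\epsilon_0\approx0.27$. For $a=1$, the integral \eqref{eq:gamma} is within a factor $e^{-\zeta}$ of $\zeta x/(1+x)$, which makes \eqref{eq:sandwich} easy to invert. We convert a R\'enyi bound $R$ by the formula $\epsilon=R+\log(1-1/\lambda)-\log(\lambda\delta)/(\lambda-1)$ of \cite{canonne}.

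\begin{center}
\begin{tabular}{lc}
\toprule
Analysis & $\epsilon$ at $\delta=10^{-5}$\\
\midrule
Gohari et al.\ \eqref{eq:source}, with $\tau\approx1.05\times10^{-7}$ & $23.0$\\
Ponnoprat \eqref{eq:ponnoprat}, at the best order $\lambda\approx8$ & $1.56$\\
Upper bound in \eqref{eq:sandwich} & $0.862$\\
Lower bound in \eqref{eq:sandwich}, which no analysis can beat & $0.778$\\
\bottomrule
\end{tabular}
\end{center}

The mechanism is the same in every row, so the improvement costs the student no accuracy.

\section{Conclusions and Discussions}
We determined the optimal $(\epsilon,\delta)$ and R\'enyi guarantees of a Lipschitz teacher that uses the Dirichlet mechanism. Both are attained on one family of policy pairs, in which every action probability changes.

The exact formulas require \eqref{eq:height}, together with $\epsilon\ge\epsilon_0$ or $\lambda\ge2$. We do not identify the worst pair outside this range, and Proposition~\ref{prop:sharp} shows that it can have a different shape. The guarantees are optimal over all $L$-Lipschitz teachers, so a particular network may be more private. As in \cite{source}, they concern adjacent observations and do not by themselves give differential privacy for adjacent training sets.

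\section{Related Works}
The Dirichlet mechanism was introduced in \cite{simplex} for vectors that differ in two entries. It was extended to Euclidean adjacency in \cite{source} and to database queries in \cite{benvenuti}. These works bound the likelihood ratio outside an exceptional set of outputs. The R\'enyi privacy of Dirichlet posterior sampling is studied in \cite{geumlek,zhou}, where one record changes at most two counts. The closest result to ours is \eqref{eq:ponnoprat}, from \cite{ponnoprat}, which allows all entries to change but does not identify a worst pair.

Several of our tools come from earlier work. The expansion of a log-gamma variable in exponentials is classical \cite{gordon}, and Fourier inversion of the privacy loss is used for accounting in \cite{zhu}. The method of differentiating in the weights of a gamma sum, and reading off the sign from the mode of a density with two added exponentials, comes from \cite{bock,szekely,roosta}. Hallman \cite{hallman} applies a version of it to signed weights under a Euclidean constraint, leaving the start of the relevant tail region as a conjecture. The density identity in Lemma~\ref{lem:mode} is a standard tool for locating modes of self-decomposable laws \cite{sato}. Our problem differs in that each entry of a policy controls infinitely many weights at once, and the entries are coupled by the simplex. Lemmas~\ref{lem:key} and~\ref{lem:transfer} deal with these two constraints.

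\section{Appendix}
For a smooth density $p$, write $p_x$ for the density obtained by adding an independent copy of $xE$. Taking Fourier transforms gives
\begin{equation}\label{eq:resolvent}
p=p_x+xp_x'.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
(a) Let $V_i\sim\mathcal G_{\alpha_i}$ be independent. The privacy loss of the gamma products is
\[
Z=\sum_i\big(-t_i\log V_i+\log\Gamma(\beta_i)-\log\Gamma(\alpha_i)\big).
\]
If $\sum_it_i=0$, this expression is unchanged when $V$ is replaced by $V/\sum_iV_i\sim\mathcal D_\alpha$, and it is then the Dirichlet privacy loss. For $s$ near zero, Euler's product for $\Gamma$ gives
\[
\E e^{sZ}=\prod_i\frac{\Gamma(\alpha_i-st_i)\Gamma(\beta_i)^s}{\Gamma(\alpha_i)^{1+s}}=\prod_{i,j}\frac{(1+w_{ij})^{-s}}{1-sw_{ij}}=\E e^{sZ_w}.
\]
Each $\log V_i$ has a positive density on $\mathbb R$, so $G>0$. Finally,
\[
y(w_{ij})=\int_0^{t_i}\frac{x\dd x}{(\alpha_i+j)(\alpha_i+j+x)}\le\frac{t_i^2}{2c_j^2}.
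\]

(b) The map $w\mapsto Z_w$ is continuously differentiable from $\ell^2$ to $L^2$. The function $\varphi(z)=(1-e^{\epsilon-z})_+$ is Lipschitz, $\varphi'$ is continuous except at $\epsilon$, and $Z_w$ has no atoms. By dominated convergence, $F$ is continuously differentiable and
\[
\frac{\partial F}{\partial w_n}=\E\Big[\varphi'(Z_w)\Big(E_n-\frac1{1+w_n}\Big)\Big].
\]
Weighting the law of $E_n$ by $E_n$ gives the law of $E_n+E$. Hence $\E[\varphi'(Z_w)E_n]=I$, where $I=\int_\epsilon^\infty e^{\epsilon-z}g_{w_n}(z)\dd z$. By \eqref{eq:resolvent} and integration by parts, $\E\varphi'(Z_w)=(1+w_n)I-w_nG(w_n)$. These two identities give \eqref{eq:derivative}.
\end{proof}

The proofs of Lemmas~\ref{lem:key} and~\ref{lem:transfer} need two facts about the shape of the densities.

\begin{lemma}\label{lem:mode}
Let $w\in\ell^2$ have infinitely many nonzero entries, all at least $-v$, where $v\ge0$. The density of $\sum_nw_n(E_n-1)$ is nonincreasing on $[v,\infty)$.
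\end{lemma}

\begin{proof}
If some entry is negative, let $\omega$ be the smallest entry and remove one term with that weight from the sum. Otherwise let $\omega=0$ and remove nothing. Call the remaining sum $Y$ and its density $p$. The original sum has the law of $Y+\omega E-\omega$, so it suffices to show that $p_\omega$ is nonincreasing on $(0,\infty)$.

Differentiating the characteristic function of $Y$ and inverting gives
\[
zp(z)=-\sum_nw_n^2\,p_{w_n}'(z),
\]
where the sum runs over the weights of $Y$. Since $Y$ is centered and log-concave, $p(z)>0$ for all small $z>0$. For each such $z$, some $n$ therefore has $p_{w_n}'(z)<0$.

If $w_n\ge0$, then $\E p'(z-w_nE)<0$, so $p'$ is negative somewhere in $(-\infty,z]$. By unimodality, $p$ is nonincreasing on $[z,\infty)$. The same holds for $p_\omega$, which is an average of left translates of $p$.

If $w_n<0$, then $p_{w_n}$ is nonincreasing on $[z,\infty)$ by unimodality. Since $\omega\le w_n$, the variable $\omega E$ has the law of $w_nE+\omega SE'$, where $S$ is an independent Bernoulli variable with mean $1-w_n/\omega$. Thus $p_\omega$ is an average of left translates of $p_{w_n}$, and it is again nonincreasing on $[z,\infty)$. Letting $z\downarrow0$ completes the proof.
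\end{proof}

\begin{lemma}\label{lem:tilt}
Suppose that infinitely many weights are nonzero and that all lie in $[-v,W]$, where $v,W\ge0$. Let $\kappa\ge0$ satisfy $\kappa W<1$ and
\begin{equation}\label{eq:tilt}
\epsilon\ge\sum_n\Big(y(w_n)+\frac{\kappa w_n^2}{1-\kappa w_n}\Big)+\frac{2W}{1-\kappa W}+v.
\end{equation}
Then $x\mapsto(1-\kappa x)G(x)$ is nondecreasing on $[-v,W]$.
\end{lemma}

\begin{proof}
Take $x>x'$ in $[-v,W]$, and let $p$ be the density of $Z_w+xE+x'E'$. By \eqref{eq:resolvent}, $g_x=p+x'p'$ and $g_{x'}=p+xp'$. Therefore,
\[
(1-\kappa x)G(x)-(1-\kappa x')G(x')=-(x-x')\big(\kappa p(\epsilon)+p'(\epsilon)\big).
\]
After normalization, $e^{\kappa z}p(z)$ is the density of
\[
\sum_n\Big(\frac{w_nE_n}{1-\kappa w_n}-\log(1+w_n)\Big)+\frac{xE}{1-\kappa x}+\frac{x'E'}{1-\kappa x'}.
\]
All coefficients of the exponentials are at least $-v$, and the mean is at most $\epsilon-v$ by \eqref{eq:tilt}. Lemma~\ref{lem:mode} gives $\kappa p(\epsilon)+p'(\epsilon)\le0$.
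\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Choose $\kappa\in(0,1/W)$ such that
\begin{equation}\label{eq:kappa}
\sum_j\frac{\kappa}{c_j(c_j-\kappa t_1)}=\psi'(a).
\end{equation}
This is possible because the left side increases continuously from $0$ to $\infty$ on that interval. It also exceeds $\kappa\psi'(a)$, so $\kappa<1$.

We first verify \eqref{eq:tilt}. Lemma~\ref{lem:rep}(a) gives $\sum_{i,j}y(w_{ij})\le\mu^2/2$. Since $w_{ij}^2\le t_i^2/c_j^2$ and $w_{ij}\le t_1/c_j$, equation \eqref{eq:kappa} gives
\[
\sum_{i,j}\frac{\kappa w_{ij}^2}{1-\kappa w_{ij}}\le\|t\|_2^2\,\psi'(a)\le\mu^2.
\]
Next, $W/(1-\kappa W)=W+\kappa W^2/(1-\kappa W)$. The last term is one of the summands above, so it is at most $\mu^2$. It is also at most $\theta^2/(1-\theta)$ when $\theta<1$. Finally, $W^2+v^2\le\theta^2$ implies $2W+v\le\sqrt5\,\theta$. The right side of \eqref{eq:tilt} is thus at most $\epsilon_0$. By Lemma~\ref{lem:tilt}, the positive function $\gamma(x)=(1-\kappa x)G(x)$ is nondecreasing on $[-v,W]$, and hence so is $G$.

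For $0\le x\le t_1$, define
\[
q_j(x)=\frac1{(c_j+x)(c_j-\kappa x)},\qquad K(x)=\sum_j\frac{G(x/c_j)}{c_j(c_j+x)}=\sum_j\gamma(x/c_j)q_j(x).
\]
Then $K_1=K(t_1)$. Also $K_i\le K((t_i)_+)$, because $w_{ij}\le(t_i)_+/c_j$, $\alpha_i\ge a$ and $\beta_i\ge a+(t_i)_+$. It remains to show that $K(x)<K(t_1)$ for $x<t_1$.

Put $\gamma_j=\gamma(t_1/c_j)$. The monotonicity of $\gamma$ and the convexity of $q_j$ give
\[
K(t_1)-K(x)\ge\sum_j\gamma_j\big(q_j(t_1)-q_j(x)\big)\ge\Big(1-\frac x{t_1}\Big)\sum_j\gamma_j\big(q_j(t_1)-q_j(0)\big).
\]
The last sum equals $\sum_jh_j\chi_j$, where
\[
h_j=\frac{\gamma_jt_1}{c_j+t_1},\qquad
\chi_j=\frac{\kappa}{c_j(c_j-\kappa t_1)}-\frac1{c_j^2}=\frac{\kappa t_1-(1-\kappa)c_j}{c_j^2(c_j-\kappa t_1)}.
\]
The $h_j$ are strictly decreasing, and $\sum_j\chi_j=0$ by \eqref{eq:kappa}. The numerator of $\chi_j$ is strictly decreasing in $j$, so there is $j_0\ge1$ with $\chi_j>0$ exactly when $j<j_0$. Therefore, $\sum_jh_j\chi_j=\sum_j(h_j-h_{j_0})\chi_j>0$.
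\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
There is an index $l\ne1$ with $|t_l|\le t_1$. Indeed, either another entry of $t$ is nonnegative, or all the others are negative and sum to $-t_1$. Let $h=\alpha_1-a$, and add $h(e_l-e_1)$ to both $\alpha$ and $\beta$. The new pair lies in $\mathcal P$, has the same $t$, and has $\alpha_1=a$. Denote its weights by $\widehat w_{ij}$. In terms of the original pair, differentiation in the shift gives
\begin{align*}
y(\widehat w_{1j})-y(w_{1j})&=\int_0^h\frac{t_1^2\dd x}{(c_j+x)^2(c_j+x+t_1)},\\
y(w_{lj})-y(\widehat w_{lj})&=\int_0^h\frac{t_l^2\dd x}{(\alpha_l+j+x)^2(\beta_l+j+x)}.
\end{align*}
The second denominator is at least $(c_j+x)^2(c_j+x+|t_l|)$, and $|t_l|\le t_1$. Hence
\begin{equation}\label{eq:gain}
y(\widehat w_{1j})+y(\widehat w_{lj})\ge y(w_{1j})+y(w_{lj}).
\end{equation}

We replace the old weights by the new ones for one $j$ at a time. Let $p\ge q$ be the numbers $w_{1j},w_{lj}$ in decreasing order. Then $p>0$, and $\widehat w_{lj}$ lies between $0$ and $q$. First move $q$ to $\widehat w_{lj}$, while raising $p$ so that $y(p)+y(q)$ stays constant. By \eqref{eq:gain}, $p$ does not pass $\widehat w_{1j}$. Then raise $p$ to $\widehat w_{1j}$.

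Throughout these moves, all weights stay in $[-v,W]$, with $v$ and $W$ defined as in Lemma~\ref{lem:key}. By \eqref{eq:gain} and Lemma~\ref{lem:rep}(a), we also have $\sum_ny(w_n)\le\mu^2/2$. Since $\epsilon\ge\mu^2/2+2W+v$, Lemma~\ref{lem:tilt} with $\kappa=0$ shows that $G$ is nondecreasing on $[-v,W]$ at every stage. In the first move, \eqref{eq:derivative} therefore gives $\mathrm dF=(G(p)-G(q))\,\mathrm dy(p)\ge0$. The second move does not decrease $F$ either, and $F$ is symmetric in the weights. The resulting sequences converge to $\widehat w$ in $\ell^2$, so $F(\widehat w)\ge F(w)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Consider the pairs in $\mathcal Q$ with $\alpha=(a,a)$ and $t=(\sqrt{r^2-\xi^2},\xi)$. By \eqref{eq:KJ}, $\mathrm dF/\mathrm d\xi=\xi(K_2-K_1)$. At $\xi=0$, writing $w_j=r/c_j$ and using \eqref{eq:resolvent}, we find
\[
K_2-K_1=\sum_j\frac{w_j\,g_{w_j}(\epsilon)}{c_j^2(1+w_j)}\Big[1+(1+w_j)(\log g_{w_j})'(\epsilon)\Big].
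\]
As $a\to\infty$ we have $\theta\to0$. For any choice of $x\in[0,\theta]$, the variable $Z_w+xE$ then converges in law to a normal variable with mean $\mu^2/2$ and variance $\mu^2$. The densities are log-concave, so they and their logarithmic derivatives converge pointwise. The bracket therefore tends to $\frac32-\epsilon/\mu^2>0$, uniformly in $j$.

Fix $a$ so large that $K_2>K_1$ at $\xi=0$. By continuity, there are $t_1,t_2>0$ with $t_1^2+t_2^2<r^2$ for which $F>\delta_\Gamma(\epsilon;r)$. Append $m-2$ entries with $t_i=-(t_1+t_2)/(m-2)$. For large $m$, we still have $\|t\|_2\le r$. Since $k\ge ma+2r$, the new entries $\beta_i\geq a$ can be chosen so that the pair lies in $\mathcal P$. The added weights do not decrease $F$. Thus $\delta^\star(\epsilon)-\delta_\Gamma(\epsilon;r)$ is bounded below by a positive number independent of $m$ and $k$.

On the other hand, as $m\to\infty$, the weights of \eqref{eq:family} converge in $\ell^2$ to $(r/c_j)_j$, uniformly in $\sigma$ and $k$. Hence $\sup_\sigma\delta_\sigma(\epsilon)\to\delta_\Gamma(\epsilon;r)$, which completes the proof.
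\end{proof}

\end{document}
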